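\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\title{Interference Queueing Networks: A Sharp Lower Bound on the Busy
Probability and Counterexamples for the Second Mean-Field Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two mean-field approximations introduced by Sarotte, Soprano-Loto and Baccelli for $N$ symmetric queues on a torus, served at Shannon rates that decrease when other queues are busy. Let $p$ be the true stationary busy probability, $p_1$ its first approximation, and $-\eta$ the least eigenvalue of the matrix of path gains. With unit noise and $\eta\le1$, we prove that $p_1-p\le\frac23\eta(1-p)$ for every $N$ and every load below the stability threshold. The constant $\frac23$ is optimal. The true idle probability can exceed the predicted one by an unbounded factor exactly when $\eta$ is allowed to approach $\sqrt2$. Still with unit noise, the second approximation has a unique fixed point if no gain exceeds $\sqrt2$, but for every $N\ge3$ it can have three inside the stability region. This approximation was also conjectured to be a lower bound on $p$. We show that the bound can fail for every $N\ge3$ when the noise is small, for instance with three queues near saturation at a signal-to-noise ratio of $30$~dB. With unit noise the conjecture remains open.
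\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

A wireless transmitter interferes with its neighbours only while it has something to send. The queues of a network that shares one frequency band are therefore coupled, and their stationary law is not known in general. Such a network has to be dimensioned from approximations, so it matters how large their errors can be and in which direction they go.

Sarotte, Soprano-Loto and Baccelli \cite{SSB} study $N$ identical links on a torus and propose two approximations.
\begin{itemize}
\item \textbf{Mean-Field 1} replaces the interference by its mean. It predicts a busy probability $p_1$.
\item \textbf{Mean-Field 2} replaces the activities of the interferers by independent Bernoulli variables. It predicts a busy probability $p_2$, the smallest root of a fixed-point equation.
\end{itemize}
They prove that $p_2\le p_1$, and conjecture that the true busy probability $p$ satisfies
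\begin{equation}\label{eq:conj}
p_2\le p\le p_1
\end{equation}
\cite[Conjecture 3.27]{SSB}. Their first two open problems ask for error bounds between the true system and the approximations, and for uniqueness of the second fixed point.

This paper is about the lower side of \eqref{eq:conj}. How far below $p_1$ can $p$ lie? Does $p_2$ provide a floor? Is its defining equation unambiguous?

\subsection{Related Work}

Two coupled queues were solved by Fayolle and Iasnogorodski \cite{FI}. For more queues, stability is treated in \cite{BJL}, and Bonald, Borst, Hegde and Prouti\`ere \cite{BBHP} bound performance through systems in which the interferers work at extreme rates. The equation of Mean-Field 1 is a symmetric case of the load-coupling equation analysed by Siomina and Yuan \cite{SY}. General mean-field estimates on networks, such as those of Keliger and R\'ath \cite{KR}, assume a bound on the total interaction at each node. Our estimate is stationary and allows arbitrarily large total interference. We know of no earlier sharp error constant for this model that is uniform in both size and load.

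Mean-Field 2 is the analogue of the Poisson heuristic of Sankararaman and Baccelli \cite{SB} for spatial birth--death networks. In a related uplink model, AlAmmouri, Andrews and Baccelli \cite{AAB} find multiple mean-field fixed points, but only at or beyond the stability threshold.

Several tools are borrowed. The deterministic inequality behind Lemma~\ref{lem:cw} combines the Caro--Wei and Hoffman bounds of graph theory, and is a case of the maximum diversity theorem of Leinster and Meckes \cite{LM}. Proposition~\ref{prop:sub} applies the known comparison between associated and independent vectors \cite{CV}. Lemma~\ref{lem:ht} is a queueing version of the boundary property of Reiman and Williams \cite{RW}. Powers of quadratic forms are classical test functions for walks with zero drift \cite{FMM}. We prove the versions that we use.

\subsection{Contributions}

Our first contribution is a lower bound on $p$ for all network sizes and all loads below the stability threshold. It depends on the geometry only through the least eigenvalue $-\eta$ of the gain matrix. With unit noise, as in the formulas of \cite{SSB}, and $\eta\le1$, it reads $p_1-p\le\frac23\eta(1-p)$. We construct networks showing that $\frac23$ cannot be lowered, and that uniform control of the ratio of idle probabilities ends exactly at $\eta=\sqrt2$. This answers the first open problem of \cite{SSB} for overestimation of the busy probability.

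We then show that $p_2\le p$ is not a general property of Shannon rates. It holds for two queues, and it fails for every $N\ge3$ at suitable gains, noise and load. For three queues in an explicit range of parameters, we give a necessary and sufficient condition for it to hold at all loads. These counterexamples use small noise. In \cite{SSB} the physical constants are set to one for readability, with the comment that the analysis carries over to other values. Our examples show that the conjecture does not carry over. They do not decide it at unit noise, and we do not address the inequality $p\le p_1$.

Finally, we answer the second open problem negatively, for every noise level and every $N\ge3$. At unit noise, the fixed point is unique when all gains are at most $\sqrt2=1.414\ldots$, and uniqueness already fails at gain $1.452$.

\subsection{Structure of the paper}

Section~\ref{sec:setting} defines the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them in the same order. Section~\ref{sec:open} lists what remains open. The appendix contains two auxiliary proofs.

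\section{Setting, notation, and assumptions}\label{sec:setting}

\subsection{Description of the system}

There are $N\ge2$ queues on a discrete circle with distance $d$. The gain matrix $L=(l_{ij})$ has zero diagonal, and $l_{ij}=l(d(i,j))$ for $i\ne j$. As in \cite{SSB}, the path loss $l$ is one of
\[
\ell_1(r)=(A\max(r,r_0))^{-\alpha},\qquad \ell_2(r)=(1+Ar)^{-\alpha},\qquad \ell_3(r)=Ae^{-\alpha r},
\]
with $A,\alpha,r_0>0$. For a state $q\in\mathbb N^N$, put $\sigma_i=\one_{\{q_i>0\}}$, $z_i=1-\sigma_i$ and $I_i=\sum_jl_{ij}\sigma_j$. The generator is
\begin{equation}\label{eq:gen}
\mathcal L\phi(q)=\sum_i\lambda\bigl(\phi(q+e_i)-\phi(q)\bigr)+\sum_i\sigma_i\mu_i\bigl(\phi(q-e_i)-\phi(q)\bigr),
\end{equation}
where $\mu_i=g(I_i)$ and
\begin{equation}\label{eq:g}
g(x)=\ln\Bigl(1+\frac1{W+x}\Bigr)=\int_W^{W+1}\frac{\dd v}{v+x}.
\end{equation}
The bandwidth is absorbed in the unit of time. The number $W>0$ is the noise power divided by the signal power, and \emph{unit noise} means $W=1$. We set $\xi=\sum_jl_{ij}$ and $\mu^*=g(\xi)$, and always assume $0<\lambda<\mu^*$.

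We use three facts. They hold for any rates $\mu_i$ that are non-increasing functions of $(\sigma_j)_{j\ne i}$ with minimum $\mu^*$, which is all that the cited proofs need.
\begin{enumerate}[label=(F\arabic*)]
\item The chain is positive recurrent. It is stochastically increasing in its initial state and in $\lambda$, and is dominated by independent $M/M/1(\lambda,\mu^*)$ queues \cite[Theorem 3.1, Lemma A.3]{SSB}. We write $\nu$ for the stationary law of these queues.
\item The stationary law is associated: bounded increasing functions have non-negative covariance. This is \cite[Proposition 3.7]{SSB}, based on \cite{Harris}, in the limit $t\to\infty$.
\item The stationary law is continuous in the rates, in total variation. Indeed, (F1) gives tightness, and every limit point solves the limiting balance equations.
\end{enumerate}
We write $\P,\E$ for the stationary law, $p=\P(q_1>0)$, and $F(\sigma)=\sum_i\sigma_i\mu_i$ for the total service rate. Rate conservation and symmetry give
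\begin{equation}\label{eq:rcl}
\lambda=\E[\sigma_1\mu_1]=\E[F]/N.
\end{equation}

\subsection{The two approximations}

Let $\E_x$ denote expectation when the $\sigma_i$ are independent Bernoulli$(x)$ variables. Define
\[
\Phi(x)=x\,g(x\xi),\qquad \Psi(x)=x\,\E_x[\mu_1]=\E_x[F]/N .
\]
Both functions equal $0$ at $x=0$ and $\mu^*$ at $x=1$. By \eqref{eq:g}, $\Phi$ is strictly increasing and concave. The prediction $p_1$ is the root of $\Phi(x)=\lambda$, and $p_2$ is the smallest root of $\Psi(x)=\lambda$ in $[0,1]$.

\subsection{Notation}

\begin{itemize}
\item $-\eta$ is the least eigenvalue of $L$. Since $L$ has spectral radius $\xi$, and by testing on $e_i-e_j$, we have $\max l_{ij}\le\eta\le\xi$.
\item $\overline W=W+\frac12$ and $h_c=\sqrt{W(W+1)}$.
\item $K=\sum_i\sigma_i$, $|q|=\sum_iq_i$, $u=1-p$ and $u_k=\E[z_1\cdots z_k]$.
\item A network is \emph{flat with gain $h$} if $l_{ij}=h$ for all $i\ne j$. Every $h>0$ is realised by $\ell_1$ with $r_0\ge N/2$, and every network with $N\le3$ is flat. In this case $\eta=h$ and $F=f(K)$, where $f(0)=0$ and $f(k)=k\,g((k-1)h)$. We put $\Delta_k=f(k+1)-f(k)$.
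\end{itemize}

\section{Main Results}\label{sec:results}

\subsection{A lower bound from Mean-Field 1}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $N$, every path loss, every $W>0$ and every $\lambda<\mu^*$,
\begin{align}
p_1-p&\le\Bigl(\frac{g(0)}{g(\eta)}-1\Bigr)(1-p),\label{eq:b1}\\
p_1-p&\le\frac{|g'(0)|}{g(0)}\,\eta\,p_1(1-p).\label{eq:b2}
\end{align}
If moreover $W\ge\frac12$ and $\eta\le W$, then
\begin{equation}\label{eq:b3}
p_1-p\le\frac{\eta}{\overline W}\,(1-p).
\end{equation}
\end{theorem}

An inequality $p_1-p\le\delta(1-p)$ with $\delta<1$ says that the true idle probability is at most $1/(1-\delta)$ times the predicted one. It thus remains informative up to the stability threshold. At light loads, \eqref{eq:b2} bounds the relative overestimate of the busy probability.

To measure how far this can be improved, fix $W$ and define
\[
D(h)=\sup\frac{p_1-p}{1-p},
\]
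where the supremum runs over all $N$, all path losses with $\eta\le h$, and all $\lambda<\mu^*$.

\begin{theorem}[Optimality]\label{thm:sharp}
If $W\ge\frac12$ and $0<h\le W$, then $D(h)=h/\overline W$. For every $W>0$, we have $D(h)<1$ if and only if $h<h_c$.
\end{theorem}

For the convex path losses, $\eta\le l(0)$ however large $\xi$ is (Lemma~\ref{lem:polya}). This gives the following consequence.

\begin{corollary}\label{cor:three}
Let $W=1$. For every path loss of type $\ell_2$, every $N$ and every $\lambda<\mu^*$,
\[
1-p\le3(1-p_1).
\]
The constant $3$ is optimal for this family.
\end{corollary}

\subsection{Mean-Field 2 as a lower bound}

The function $F$ on $\{0,1\}^N$ is \emph{submodular} if its increment in each coordinate is non-increasing in the other coordinates. For a flat network this means that $f$ is concave.

\begin{proposition}\label{prop:sub}
If $F$ is submodular, then $p_2\le p$ for all $\lambda<\mu^*$. This is always the case for $N=2$.
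\end{proposition}

For three queues, this sufficient condition is also necessary in a whole range of parameters.

\begin{theorem}[Three queues]\label{thm:three}
Let $N=3$ and $g_k=g(k\,l(1))$. Assume $g_1<\frac65g_2$ and $g_0<3g_2$. Then $p_2\le p$ holds for all $\lambda<\mu^*$ if and only if
\[
\Gamma:=g_0-4g_1+3g_2\le0.
\]
If $\Gamma>0$, then $(p_2-p)/(\mu^*-\lambda)^2\to+\infty$ as $\lambda\uparrow\mu^*$.
\end{theorem}

\begin{remark}
Take $W=10^{-3}$ and $l(1)=10^{-2}$, so that the signal is $30$~dB above the noise and $20$~dB above each interferer. Then
\[
g_0=\ln1001\approx6.909,\qquad g_1=\ln\tfrac{1011}{11}\approx4.521,\qquad g_2=\ln\tfrac{1021}{21}\approx3.884.
\]
The assumptions hold and $\Gamma\approx0.48$. Hence $p<p_2$ for all $\lambda$ close enough to $\mu^*$.
\end{remark}

\begin{theorem}[Any number of queues]\label{thm:allN}
Fix $N\ge3$, one of the three path-loss families, and the parameters $\alpha,r_0$. There exist $A>0$, $W>0$ and $\lambda<\mu^*$ such that $\Psi(x)=\lambda$ has a unique root in $[0,1]$ and $p<p_2$.
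\end{theorem}

Informally, positive correlation has two opposite effects. A busy queue sees more active interferers than average, which slows it down. Its interferers also tend to be silent together, which speeds it up because $g$ is convex. When the noise is small, complete silence is so valuable that the second effect can win.

\subsection{The fixed points of Mean-Field 2}

\begin{theorem}[Uniqueness and its failure]\label{thm:fp}
Let $W>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\max l_{ij}\le h_c$, then $\Psi(x)=\lambda$ has a unique root in $[0,1]$ for every $\lambda<\mu^*$.
\item For every $N\ge3$, there are a flat network and an open interval of rates $\lambda<\mu^*$ for which it has at least three roots in $(0,1)$. For $W=1$ and $N=3$, one can take the gain $h=1.452$.
\end{enumerate}
\end{theorem}

\begin{remark}
The simulations of \cite{SSB} have $W=1$ and gains at most $1$. Part (i) proves the uniqueness observed there.
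\end{remark}

\section{Proofs}\label{sec:proofs}

All integrals in $v$ are over $[W,W+1]$. For $x,y\ge0$, let $m(x,y)$ be the mean of $v$ under the density proportional to $1/((v+x)(v+y))$. If $x'>x$, the likelihood ratio $(v+x)/(v+x')$ increases with $v$. Hence $m$ is strictly increasing in each argument. From \eqref{eq:g},
\begin{equation}\label{eq:m}
m(0,0)=\frac{g(0)}{|g'(0)|},\qquad m(h,0)=\frac{h\,g(h)}{g(0)-g(h)}.
\end{equation}
Since $2g(h_c)=g(0)$, the difference $m(h,0)-h$ has the sign of $h_c-h$. For a flat network and $k\ge1$,
\begin{equation}\label{eq:Delta}
\Delta_k=\int\frac{v-h}{(v+kh)(v+(k-1)h)}\dd v ,
\end{equation}
which has the sign of $m(kh,(k-1)h)-h$. In particular, $f$ is strictly increasing when $h<h_c$.

\subsection{A lower bound from Mean-Field 1}

Put $\zeta=\xi+\eta$.

\begin{lemma}\label{lem:cw}
$\E\bigl[\sigma_1/(\eta+I_1)\bigr]\le1/\zeta$.
\end{lemma}

\begin{proof}
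The matrix $Z=L+\eta\,\mathrm{Id}$ is positive semidefinite, with non-negative entries and row sums $\zeta$. Fix a state, and put $t_i=\eta+I_i$ and $x_i=\sigma_i/t_i$. When $\sigma_i=1$ we have $t_i=(Z\sigma)_i$. Projecting $x$ on the constant vector, and then using $2/(t_it_j)\le t_i^{-2}+t_j^{-2}$, we get
\[
\frac\zeta N\Bigl(\sum_ix_i\Bigr)^2\le x^{\top}Zx\le\sum_{i,j}\frac{Z_{ij}\sigma_i\sigma_j}{t_i^2}=\sum_ix_i .
\]
So $\sum_ix_i\le N/\zeta$ in every state. Take expectations and use symmetry.
\end{proof}

\begin{lemma}\label{lem:env}
Put $r(I)=(\eta+I)/\zeta$. Let $H$ be concave on $[0,1]$, with $H(0)\ge0$ and $r(I)g(I)\le H(r(I))$ for all $I\in[0,\xi]$. Then $\lambda\le H(p)$.
\end{lemma}

\begin{proof}
Let $c_0+c_1r$ be a supporting line of $H$ at $p\in(0,1)$. Then $c_0\ge H(0)\ge0$. By \eqref{eq:rcl} and Lemma~\ref{lem:cw},
\[
\lambda\le c_0\,\E[\sigma_1/r(I_1)]+c_1p\le c_0+c_1p=H(p).\qedhere
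\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $I\in[0,\xi]$ write $r=r(I)$ and $s=1-r$, so that $I=r\xi-s\eta$.

\emph{Proof of \eqref{eq:b1}.} Let $\delta=g(0)/g(\eta)-1=\eta/m(\eta,0)$. The claim is trivial if $\delta\ge1$. Otherwise put $x=r+\delta s$. Since $\eta/m(\xi,I)\le\delta$ and $I\le x\xi$,
\[
\mu^*-r\,g(I)=s\int\frac{(v-\eta)\dd v}{(v+\xi)(v+I)}
\ge(1-\delta)s\int\frac{v\dd v}{(v+\xi)(v+x\xi)}=\mu^*-\Phi(x).
\]
Lemma~\ref{lem:env} applies to $H(r)=\Phi(r+\delta(1-r))$. As $\lambda=\Phi(p_1)$, it gives $p_1\le p+\delta(1-p)$.

\emph{Proof of \eqref{eq:b2}.} Let $\delta=\eta/m(0,0)$. Again we may assume $\delta<1$. With $x=r/(1-\delta s)$,
\[
\Phi(x)-r\,g(I)=xs\int\frac{(\delta v-\eta)\dd v}{(v+x\xi)(v+I)}\ge0,
\]
because $m(x\xi,I)\ge m(0,0)$. The map $r\mapsto x$ is concave, and so is $r\mapsto\Phi(x)$. Lemma~\ref{lem:env} gives $p_1\le p/(1-\delta(1-p))$, which is \eqref{eq:b2}.

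\emph{Proof of \eqref{eq:b3}.} Here we also use association. Put $y=p\xi$, $\tau=\eta+y$ and $\vartheta_v=\zeta/(v+\xi)$. Since $v\ge W\ge\eta$, we have $(\eta+I)/(v+I)\le\vartheta_v\le1$ for $I\le\xi$. Therefore
\begin{align*}
(v+y)^2\Bigl(\frac1{v+I}-\frac1{v+y}\Bigr)
&=y-I+\frac{(I-y)^2}{v+I}\le y-I+\vartheta_v\frac{(I-y)^2}{\eta+I}\\
&=(1-\vartheta_v)(y-I)+\vartheta_v\tau\Bigl(\frac\tau{\eta+I}-1\Bigr).
\end{align*}
Set $I=I_1$, multiply by $\sigma_1$ and take expectations. By (F2), $\E[\sigma_1(y-I_1)]\le0$. By Lemma~\ref{lem:cw},
\[
\E\Bigl[\sigma_1\Bigl(\frac{\tau}{\eta+I_1}-1\Bigr)\Bigr]\le\frac\tau\zeta-p=\frac{\eta u}\zeta .
\]
Integrating in $v$ and using $\tau\le W+y$, we obtain
\[
\lambda-\Phi(p)\le\eta u\int\frac{(W+y)\dd v}{(v+\xi)(v+y)^2}.
\]
On the other hand, for $\delta=\eta/\overline W<1$,
\[
\Phi(p+\delta u)-\Phi(p)=\delta u\int\frac{v\dd v}{(v+y)(v+(p+\delta u)\xi)}\ge\delta u\int\frac{v\dd v}{(v+y)(v+\xi)}.
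\]
It is thus enough to prove that
\[
\int k(v)\,\frac{v+y}{v+\xi}\,\frac{\dd v}{(v+y)^2}\ge0,\qquad\text{where } k(v)=v-\overline W\,\frac{W+y}{v+y}.
\]
Both $k$ and $(v+y)/(v+\xi)$ are non-decreasing in $v$. By Chebyshev's integral inequality, it suffices that $\int k(v)(v+y)^{-2}\dd v\ge0$. Put $M=\overline W+y$. Jensen's inequality gives $g(y)\ge1/M$, so
\[
\bigl(M^2-\tfrac14\bigr)\int\frac{k(v)\dd v}{(v+y)^2}
=\bigl(M^2-\tfrac14\bigr)g(y)-y-\frac{\overline WM}{M+\frac12}
\ge\frac{\overline W}{2M+1}-\frac1{4M}.
\]
This is non-negative because $M\ge\overline W\ge1$.
\end{proof}

The examples for optimality are flat networks near saturation. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:ht}
In a flat network with $h<h_c$, we have $(\mu^*-\lambda)/(1-p)\to\Delta_{N-1}$ as $\lambda\uparrow\mu^*$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds on $D$ follow from \eqref{eq:b3} and \eqref{eq:b1}. For the lower bounds, take a flat network with gain $h<h_c$. Since $(\mu^*-\lambda)/(1-p_1)\to\Phi'(1)$, Lemma~\ref{lem:ht} and \eqref{eq:Delta} give
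\[
\lim_{\lambda\uparrow\mu^*}\frac{p_1-p}{1-p}
=1-\frac{\Delta_{N-1}}{\Phi'(1)}
=1-\int\frac{(v-h)\dd v}{(v+\xi)(v+\xi-h)}\bigg/\int\frac{v\dd v}{(v+\xi)^2},
\]
where $\xi=(N-1)h$. As $N\to\infty$ this tends to $h/\overline W$. Since $W<h_c$, the first claim follows. For $N=2$ and $h\uparrow h_c$ it tends to $1$, because $\Delta_1\to0$. Hence $D=1$ on $[h_c,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Lemma~\ref{lem:polya} gives $\eta\le1$, and \eqref{eq:b3} yields the bound. By the previous proof, flat networks with gain $1$ bring the ratio arbitrarily close to $3$. They are limits of $\ell_2$ networks as $A\to0$, so (F3) gives optimality.
\end{proof}

\subsection{Mean-Field 2 as a lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Replace $\sigma_1,\dots,\sigma_N$ one at a time by independent Bernoulli$(p)$ variables. Step $i$ changes the mean of $F$ by minus the covariance of $\sigma_i$ with the increment of $F$ in coordinate $i$. Given the variables already substituted, this increment is a non-increasing function of $\sigma$. By (F2), no step decreases the mean. Hence $\lambda\le\Psi(p)$, and $\Psi=\lambda$ has a root in $[0,p]$. For $N=2$, concavity of $f$ is the inequality $g(h)\le g(0)$.
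\end{proof}

Let $a(t)$ be the probability that an $M/M/1(1,1)$ queue, started empty, is empty at time $t$. The classical formula
\[
a(t)=\int_0^1(1+\cos\pi s)\,e^{-2t(1-\cos\pi s)}\dd s
\]
shows that $a$ is strictly decreasing, strictly log-convex, and of order $t^{-1/2}$ at infinity.

In the next two lemmas, $N=3$, $g_1<\frac65g_2$ and $g_0<3g_2$. We rescale time so that $g_2=\mu^*=1$, and write $\lambda=1-\eps$ and $\theta=g_1-1\in(0,\frac15)$. Then $f(k)<f(3)=3$ for $k<3$. The first lemma says that two queues are empty together much more often than in the full-buffer system. The second says that the third queue is then almost always busy.

\begin{lemma}\label{lem:pair}
$u_2/\eps^2\to\infty$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $P_t$ be the semigroup of the network and $\phi_t=P_t(z_1z_2)$, which is non-increasing by (F1). The generator is bounded, and $\nu$ is stationary when all service rates equal $1$. Hence
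\[
u_2-\eps^2=\int_0^\infty\nu(\mathcal L\phi_t)\dd t
=\int_0^\infty\sum_i\nu\Bigl(\sigma_i(\mu_i-1)\bigl(\phi_t(\cdot-e_i)-\phi_t\bigr)\Bigr)\dd t .
\]
All terms are non-negative. Keep only $t\le T$, $i=1$, $q_2=0$ and $1\le q_1\le R$. There $\mu_1-1\ge\theta$, and each value of $(q_1,q_2)$ has $\nu$-probability at least $\eps^2\lambda^R$. The sum over $q_1$ telescopes, so
\[
\frac{u_2}{\eps^2}\ge\theta\lambda^R\int_0^T\inf_n\bigl(\phi_t(0,0,n)-\phi_t(R,0,n)\bigr)\dd t .
\]
By (F1), $\phi_t(0,0,n)\ge a(t)^2$. Since service rates are at most $3$, $\phi_t(R,0,n)$ is at most the probability that a Poisson$(3t)$ variable is at least $R$. Letting $\eps\to0$ and then $R\to\infty$ gives $\liminf u_2/\eps^2\ge\theta\int_0^Ta(t)^2\dd t$. This diverges as $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:triple}
$u_3/u_2\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Since $\theta<\frac15$, we can choose $\kappa$ with $\theta/(1-\theta)<\kappa<\frac14$, and then $s>0$ with $4(s+1)(1+2\kappa)<6$. Let $\Sigma$ be the $3\times3$ matrix with diagonal entries $1$ and other entries $\kappa$. Its eigenvalues are $1+2\kappa$ and $1-\kappa$. Define
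\[
V(x)=x^\top\Sigma x,\qquad G=(1+V)^{-s},\qquad w=(1+V)^{-s-1}.
\]
Below, $c,C>0$ denote constants independent of $\eps$ and of a scale $R\ge1$. We have $\nabla G=-2sw\Sigma x$ and $\|\Sigma x\|_2^2\le(1+2\kappa)V$, so
\[
\sum_i\partial_i^2G=-sw\Bigl(6-4(s+1)\frac{\|\Sigma x\|_2^2}{1+V}\Bigr)\le-cw .
\]
The second and third derivatives of $G$ are $O(w)$, and $w$ changes by a bounded factor over a unit distance.

The drift of $q_i$ is $b_i-\eps$, where $b_i=1-\sigma_i\mu_i$. If $K=3$, then $b=0$. If $K=2$, then $b$ is a permutation of $(1,-\theta,-\theta)$, with the $1$ at the empty queue, and
\[
b\cdot\Sigma q=\bigl(\kappa-\theta(1+\kappa)\bigr)|q|\ge c|q| .
\]
Put $G_R(q)=G(q/R)$. For $R$ large and $\eps$ small, Taylor's formula gives
\[
R^2\mathcal LG_R(q)\le w(q/R)\Bigl(-c+C\eps|q|+(C-c|q|)\one_{\{K=2\}}+C(1+|q|)\one_{\{K\le1\}}\Bigr).
\]
The left side has mean zero, since $G_R$ is bounded. On the right side, $C\eps|q|\le c/2+C'\eps^2|q|^2$ and $w(q/R)|q|^2\le3R^2$. The term with $K=2$ is positive only on a fixed finite set. That set has probability at most $Cu_3$, because the balance equation at $q$ gives $\P(\{q+e_i\})\le6\P(\{q\})$. Finally, $w(q/R)$ is bounded below on $\{|q|\le R\}$. Writing $\rho_n=\P(q=(0,0,n))$ and using symmetry, we get
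\begin{equation}\label{eq:ball}
\P(|q|\le R)\le C\eps^2R^2+Cu_3+C\sum_{n\ge0}\rho_n\frac{(1+n)R^2}{R^2+n^2}.
\end{equation}

Since $F\le3$, balancing the flows between consecutive values of $|q|$ gives $\P(|q|=n+1)\ge\lambda\P(|q|=n)$. Hence $\P(|q|\le R)\ge Ru_3/4$ when $R\le1/\eps$ and $\eps\le\frac12$. For a large constant $R_0$ and $R_0\le R\le1/\eps$, the term $Cu_3$ in \eqref{eq:ball} can be absorbed, and
\[
u_3\le C\eps^2R+C\sum_{n\ge0}\rho_n\frac{(1+n)R}{R^2+n^2}.
\]
Fix $J$, take $\eps$ small, and sum over $R=2^jR_0$ with $0\le j<J$. The sum of the fractions is bounded uniformly in $n$ and $J$, and $\sum_n\rho_n=u_2$. Thus $Ju_3\le C2^J\eps^2+Cu_2$. By Lemma~\ref{lem:pair}, $\limsup u_3/u_2\le C/J$, and $J$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The second differences of $f$ are $2(g_1-g_0)<0$ and $\Gamma$. If $\Gamma\le0$, Proposition~\ref{prop:sub} applies. Suppose $\Gamma>0$, and normalise as above. Checking the four values of $K$ shows that
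\[
F=3-(1-2\theta)\sum_iz_i+\Gamma\sum_{i<j}z_iz_j-3(\Gamma+2\theta)z_1z_2z_3 .
\]
By \eqref{eq:rcl},
\[
\lambda-\Psi(p)=\Gamma(u_2-u^2)-(\Gamma+2\theta)(u_3-u^3).
\]
Also $3\eps=\E[3-f(K)]\ge c\,\P(K<3)$, so $u=O(\eps)$. Lemmas~\ref{lem:pair} and~\ref{lem:triple} now give $\lambda-\Psi(p)\sim\Gamma u_2$, and hence $(\lambda-\Psi(p))/\eps^2\to+\infty$.

Since $\Psi<1$ on $[0,1)$, the root $p_2$ tends to $1$, as does $p$. The mean value theorem gives $\lambda-\Psi(p)=(\Psi'(1)+o(1))(p_2-p)$, and $\Psi'(1)=1-2\theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allN}]
We first treat an auxiliary network, with $\lambda=1-\eps$ and
\begin{equation}\label{eq:aux}
\mu_i=1+\gamma\prod_{j\ne i}z_j,\qquad 0<\gamma<1 .
\end{equation}
Put $\varphi(x)=x^{N-1}-x^N$. Then $\Psi(x)=x+\gamma\varphi(1-x)$, and $\Psi'\ge1-\gamma>0$ on $[0,1]$. By \eqref{eq:rcl},
\begin{equation}\label{eq:gap}
\lambda-\Psi(p)=\gamma\bigl(u_{N-1}-u_N-\varphi(u_1)\bigr).
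\end{equation}

\emph{Step 1: expansion in $\gamma$.} Write the generator as $\mathcal L^0+\gamma\mathcal L'$, and let $P^0_t$ be the semigroup of $\mathcal L^0$. Stationarity gives $\frac{\mathrm d}{\mathrm dt}\E[P_t^0\phi]=-\gamma\E[\mathcal L'P_t^0\phi]$ for bounded $\phi$. Integrating with $\phi=z_1\cdots z_k$ yields
\[
u_k=\eps^k+\gamma\,\E[H_k],\qquad H_k=\int_0^\infty\mathcal L'P_t^0(z_1\cdots z_k)\dd t .
\]
Let $a_\eps(t,n)$ be the probability that an $M/M/1(\lambda,1)$ queue started from $n$ is empty at time $t$, and put $a_\eps(t)=a_\eps(t,0)$. The function $H_k$ vanishes except at the states $ne_i$ with $n\ge1$ and $i\le k$, where
\[
H_k(ne_i)=\int_0^\infty\bigl(a_\eps(t,n-1)-a_\eps(t,n)\bigr)a_\eps(t)^{k-1}\dd t .
\]
Two coupled queues started from $n-1$ and $n$ differ in emptiness only while in state $(0,1)$, and from there they merge at rate $1$. So $0\le H_k\le1$, and (F3) gives $\E[H_k]\to\nu(H_k)$ as $\gamma\to0$. Stationarity of the geometric law gives
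\[
\sum_{n\ge1}\eps\lambda^n\bigl(a_\eps(t,n-1)-a_\eps(t,n)\bigr)=\eps\bigl(a_\eps(t)-\eps\bigr).
\]
Hence $\nu(H_k)=\eps^N\int_0^\infty(a_\eps-\eps)\,k\,a_\eps^{k-1}\dd t$. Substituting in \eqref{eq:gap}, we find that for fixed $\eps$ and $\gamma\to0$,
\[
\lambda-\Psi(p)=\gamma^2\eps^N\bigl(J_\eps+o(1)\bigr),\qquad
J_\eps=\int_0^\infty(a_\eps-\eps)\bigl(\varphi'(a_\eps)-\varphi'(\eps)\bigr)\dd t .
\]

\emph{Step 2: $J_\eps>0$ for small $\eps$.} Since $N\ge3$, $\varphi$ is convex on $[0,\frac13]$ and $\varphi'(0)=0$. Choose $T$ with $a(T)<\frac13$. The functions $a_\eps$ are non-increasing and converge pointwise to $a$. For small $\eps$, the integrand is thus non-negative on $[T,\infty)$ and uniformly bounded on $[0,T]$. Fatou's lemma and the substitution $x=a(t)$ give
\[
\liminf_{\eps\to0}J_\eps\ge\int_0^\infty a\,\varphi'(a)\dd t=\int_0^1U(x)\varphi'(x)\dd x,
\qquad U(a(t))=\frac{a(t)}{|a'(t)|}.
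\]
By strict log-convexity of $a$, the function $U$ is strictly decreasing. The function $\varphi'$ has integral zero on $[0,1]$ and changes sign once, from positive to negative. So the last integral lies in $(0,\infty]$. We can therefore fix $\eps$, and then $\gamma$, such that $\Psi(p)<\lambda$.

\emph{Step 3: Shannon rates.} Let $A\to\infty$ for $\ell_1$ and $\ell_2$, or $A\to0$ for $\ell_3$. Then $l(1)\to0$, while the ratios $l_{ij}/l(1)$, $i\ne j$, stay between positive constants. Take $W=l(1)^{1+\gamma}$ and rescale time by dividing the service rates by $\ln(1/l(1))$. These rates converge to \eqref{eq:aux}, so $\mu^*\to1>\lambda$. The busy probability converges by (F3), and so do the coefficients of the polynomial $\Psi$. Eventually $\Psi$ is strictly increasing on $[0,1]$ and $\Psi(p)<\lambda$, which proves the theorem.
\end{proof}

\subsection{The fixed points of Mean-Field 2}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
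(i) Differentiating the product measure gives
\[
Nx\Psi'(x)=\E_x\sum_j\sigma_j\bigl(F(\sigma)-F(\sigma-e_j)\bigr)
=\E_x\sum_i\sigma_i\Bigl[g(I_i)-\sum_{j:\sigma_j=1}\bigl(g(I_i-l_{ij})-g(I_i)\bigr)\Bigr].
\]
If $I_i=0$, the bracket equals $g(0)>0$. Otherwise put $I=I_i$, and let $h\le\min(I,h_c)$ be the largest $l_{ij}$ with $\sigma_j=1$. By convexity of $g$, the bracket is at least
\[
g(I)-\frac Ih\bigl(g(I-h)-g(I)\bigr)=\int\frac{(v-h)\dd v}{(v+I)(v+I-h)}.
\]
This is non-negative because $m(I,I-h)\ge m(h,0)\ge h$. Hence $\Psi'>0$ on $(0,1)$.

(ii) For a flat network,
\[
\Psi'(x)=\sum_{k=0}^{N-1}\binom{N-1}kx^k(1-x)^{N-1-k}\Delta_k .
\]
By \eqref{eq:Delta}, $\Delta_{N-1}$ is positive for $h\le W$ and negative for $h\ge W+1$. Let $h_N$ be its smallest zero. At $h=h_N$ we have $\Delta_{N-2}<0$, since $N\ge3$ and $m$ is strictly increasing. Thus $\Psi'(1)=0$ and $\Psi''(1)=-(N-1)\Delta_{N-2}>0$, so $\Psi(x_1)>\Psi(1)$ for some $x_1\in(0,1)$.

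For $h$ slightly below $h_N$ this inequality persists, and now $\Psi'(1)>0$. So $\Psi(x_2)<\Psi(1)=\mu^*$ for some $x_2\in(x_1,1)$. Every $\lambda\in(\Psi(x_2),\mu^*)$ is then attained in each of $(0,x_1)$, $(x_1,x_2)$ and $(x_2,1)$.

For $W=1$, $N=3$ and $h=1.452$, we have $g(h)\approx0.3420498$ and $g(2h)\approx0.2280495$. Hence $\Delta_0=\ln2$, $\Delta_1<-0.009$ and $0<\Delta_2<5\cdot10^{-5}$, so that $\Delta_1^2>\Delta_0\Delta_2$. The quadratic $\Psi'$ therefore takes the signs $+,-,+$ on $[0,1]$. Every $\lambda$ slightly above the local minimum of $\Psi$ is below $\mu^*$ and is attained three times.
\end{proof}

\section{Extensions, variants, and open problems}\label{sec:open}

\subsection{Possible generalizations}

The proof of Theorem~\ref{thm:lower} uses only that the non-zero matrix $L$ is symmetric and non-negative, has zero diagonal, and is invariant under a transitive group of permutations. The theorem therefore also holds on tori of higher dimension. For unequal links, one would have to compare vectors of busy probabilities, and Lemma~\ref{lem:cw} would need a weighted form.

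\subsection{Open problems}

\begin{itemize}
\item Does $p_2\le p$ hold at unit noise? More generally, for which $W$ does it hold in all networks?
\item At unit noise, what is $D(h)$ for $1<h<\sqrt2$?
\item Can $p_2-p$ stay bounded away from zero as $N\to\infty$? Theorem~\ref{thm:allN} gives no such uniformity.
\end{itemize}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:polya}
For path losses of type $\ell_2$ or $\ell_3$, we have $\eta\le l(0)$.
\end{lemma}

\begin{proof}
This is P\'olya's criterion on the circle. For $0\le r\le N/2$,
\[
l(r)=l(N/2)+|l'(N/2)|\,(N/2-r)+\int_0^{N/2}(s-r)^+\,l''(s)\dd s ,
\]
with $l''\ge0$. For $s\le N/2$, the number $(s-d(i,j))^+$ is the length of the intersection of the arcs $[i,i+s]$ and $[j,j+s]$. These numbers form a Gram matrix. Hence $L+l(0)\,\mathrm{Id}$ is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ht}]
Rescale time so that $\mu^*=1$, and write $\lambda=1-\eps$. By \eqref{eq:rcl}, $N\eps=\E[f(N)-f(K)]$. Since $f$ is strictly increasing, $\P(K<N)=O(\eps)$. As $Nu=\E[N-K]$, the lemma follows once we show that $\P(K\le N-2)=o(\eps)$.

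The measures $\eps^{-1}\P(\eps q\in\cdot\,,\,K<N)$ have bounded mass on the compact space $[0,\infty]^N$. Let $\beta$ be a weak limit point as $\eps\to0$. By the portmanteau theorem, it suffices to show that $\beta$ does not charge the closed set of points with at least two zero coordinates. This set is a countable union of sets
\[
B=\{x:\ x_i=0\text{ for }i\in S,\ \ x_j\ge\delta\text{ for }j\notin S\},\qquad |S|\ge2,\ \delta>0 .
\]

Fix $S$ and $\delta$. For $t\in(0,1)$, define on the orthant
\[
y=t+\sum_{i\in S}x_i,\qquad \omega=\Bigl(t^2+\sum_{i\in S}x_i^2\Bigr)^{1/2}\le y,\qquad \phi=3\omega-y\ln y .
\]
Then
\begin{equation}\label{eq:phi}
\sum_i\partial_i^2\phi\ge\frac{3(|S|-1)}\omega-\frac{|S|}y\ge\frac1y,
\qquad \Bigl|\partial_i\phi-\ln\frac1y\Bigr|\le2\quad(i\in S).
\end{equation}
Take smooth functions $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and let $\chi_1$ equal $0$ on $[0,\delta/2]$ and $1$ on $[\delta,\infty)$. Put
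\[
\chi=\prod_{j\notin S}\chi_1(x_j),\qquad G=\phi\,\chi\,\chi_0\Bigl(\sum_{i\in S}x_i\Bigr).
\]
Below, $c,C>0$ do not depend on $t$ or $\eps$. In $\partial_iG$ and $\partial_i^2G$, all terms containing a derivative of a cutoff are bounded uniformly in $t$. Since $1/y-|S|\ln(1/y)$ is bounded below, \eqref{eq:phi} gives
\[
\sum_i(\partial_i^2G-\partial_iG)\ge-C .
\]

Put $b_i=1-\sigma_i\mu_i$, so that $b=0$ when $K=N$. If a queue outside $S$ is empty, then $G$ and $\chi$ vanish near $\eps q$. Suppose instead that $n\ge1$ queues are empty, all in $S$. Each busy queue then has rate $f(N-n)/(N-n)<N/(N-n)$, and $(|S|-n)N\le|S|(N-n)$. Hence $\sum_{i\in S}b_i\ge c$; if $n=|S|$, this sum is simply $|S|$. In all states with $K<N$, \eqref{eq:phi} therefore gives, at $x=\eps q$,
\[
b\cdot\nabla G\ge c\,\chi\ln^+(1/y)-C .
\]

For fixed $t$, $G$ and its first three derivatives are bounded. Taylor's formula and stationarity yield
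\[
0=\eps^{-2}\,\E\bigl[\mathcal L\bigl(G(\eps\,\cdot)\bigr)\bigr]
=\E\Bigl[\sum_i(\partial_i^2G-\partial_iG)(\eps q)\Bigr]+\eps^{-1}\E\bigl[b\cdot\nabla G(\eps q)\bigr]+O_t\bigl(\eps+\P(K<N)\bigr).
\]
The function $\chi\ln^+(1/y)$ is continuous on $[0,\infty]^N$. Passing to the limit gives $\int\chi\ln^+(1/y)\dd\beta\le C$, and so $\beta(B)\ln(1/t)\le C$. Letting $t\to0$ shows that $\beta(B)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SSB} P. Sarotte, N. Soprano-Loto, and F. Baccelli, ``Interference queueing networks: A replica mean-field approach in the symmetric setting,'' arXiv:2606.13264, 2026.

\bibitem{FI} G. Fayolle and R. Iasnogorodski, ``Two coupled processors: The reduction to a Riemann--Hilbert problem,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 47, 1979.

\bibitem{BJL} S. Borst, M. Jonckheere, and L. Leskel\"a, ``Stability of parallel queueing systems with coupled service rates,'' \emph{Discrete Event Dyn. Syst.}, vol. 18, 2008.

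\bibitem{BBHP} T. Bonald, S. Borst, N. Hegde, and A. Prouti\`ere, ``Wireless data performance in multi-cell scenarios,'' in \emph{Proc. ACM SIGMETRICS/Performance}, 2004.

\bibitem{SY} I. Siomina and D. Yuan, ``Analysis of cell load coupling for LTE network planning and optimization,'' \emph{IEEE Trans. Wireless Commun.}, vol. 11, 2012.

\bibitem{KR} D. Keliger and B. R\'ath, ``Concentration and mean field approximation results for Markov processes on large networks,'' arXiv:2408.16908, 2024.

\bibitem{SB} A. Sankararaman and F. Baccelli, ``Spatial birth--death wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{AAB} A. AlAmmouri, J. G. Andrews, and F. Baccelli, ``Stability and metastability of traffic dynamics in uplink random access networks,'' arXiv:1906.04683, 2019.

\bibitem{LM} T. Leinster and M. W. Meckes, ``Maximizing diversity in biology and beyond,'' \emph{Entropy}, vol. 18, 2016.

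\bibitem{CV} T. C. Christofides and E. Vaggelatou, ``A connection between supermodular ordering and positive/negative association,'' \emph{J. Multivariate Anal.}, vol. 88, 2004.

\bibitem{RW} M. I. Reiman and R. J. Williams, ``A boundary property of semimartingale reflecting Brownian motions,'' \emph{Probab. Theory Related Fields}, vol. 77, 1988.

\bibitem{FMM} G. Fayolle, V. A. Malyshev, and M. V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{Harris} T. E. Harris, ``A correlation inequality for Markov processes in partially ordered state spaces,'' \emph{Ann. Probab.}, vol. 5, 1977.

\end{thebibliography}

\end{document}
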